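# Emergent Communication at the Centralized Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

How much reward must two learners give up because they have no language in common? Ananthakrishnan, Bedaywi, Jordan, Russell and Haghtalab study this through an online Lewis signaling game with $N$ states, $M$ messages and $T$ rounds. Their communication regret is $\tilde O(MN^{1/3}T^{2/3})$ for a stable sender and an adaptive receiver, and $O(M\sqrt{T\log N})$ with a prearranged code. We show that the cost of synchronization is only additive. For $N\ge 2M$, if the agents label the states in the same way, the minimax regret is
$$\Theta\big(\min\{T,\ \sqrt{MT}+M\log_M N\}\big).$$
If they share no labels for either states or messages, regret $O(\sqrt{MT}+MN+N\log^2N)$ is achievable, and $\Omega(\min\{T,\sqrt{MT}+MN\})$ is unavoidable. The term $\sqrt{MT}$ is the optimal rate even for a single player controlling both agents. The algorithms are efficient, use no shared randomness, and handle adversarial state sequences. The lower bounds already hold for i.i.d. states.

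## 1 Introduction

A sender with fewer messages than states must decide which states deserve a message. When state frequencies are unknown it has to keep revising that decision, and the receiver has to keep up. Ananthakrishnan et al., in *Algorithms for Emergent Communication* (henceforth [AEC]), measure the resulting loss by *communication regret*: the shortfall relative to the best fixed encoder and decoder. Their bounds charge for resynchronization at every revision, so a function of $N$ multiplies a power of $T$. They leave the tightness of these bounds open. This leads to our question:

> *Must the cost of agreeing on a language grow with the length of the interaction, or can two separate agents learn at the rate of a single one?*

We show that they can learn at the single-agent rate, up to an additive term that does not depend on $T$.

| Setting | Upper bounds in [AEC] | Upper bound here | Lower bound here (Thm. 5.7) |
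|---|---|---|---|
| Initial setup | $O(M\sqrt{T\log N})$ | $O(\sqrt{MT}+M\log_MN)$ (Thm. 5.4) | $\Omega(\sqrt{MT}+M\log_MN)$ |
| Plain mode | $\tilde O(MN^{1/3}T^{2/3})$, $\tilde O(MN^{3/2}\sqrt T)$ | $O(\sqrt{MT}+M\log_MN)$ (Thm. 5.4) | $\Omega(\sqrt{MT}+M\log_MN)$ |
| Label-free | as in plain mode | $O(\sqrt{MT}+MN+N\log^2N)$ (Thm. 5.6) | $\Omega(\sqrt{MT}+MN)$ |

*Table 1: Expected regret against an oblivious adversary. The earlier bounds are from Theorems 5.2 and 5.3 and Proposition 5.4 of [AEC]. All entries are capped at $T$, and the lower bounds assume $N\ge2M$. The settings are defined in Section 2.*

Our first result determines the minimax regret when state labels are shared. If the current state has no message, the round fails whatever is sent, and the receiver sees that it failed. The message in such a round can therefore carry other information for free. We use these rounds to name frequent states before they are needed. We then show that a revision among named states costs $O(1)$ symbols, amortized.

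Our second result removes the shared labels, so the receiver must find states by trial and error, as it does in Theorem 5.2 of [AEC]. The leading term still improves from $MN^{1/3}T^{2/3}$ to $\sqrt{MT}$. The full bound is optimal up to a constant whenever $M\ge\log^2N$ or $T\ge N^2\log^4N/M$.

## 2 Model and Preliminaries

The states are $\Omega=\{1,\dots,N\}$ and the messages are $\{0,\dots,M-1\}$, with $2\le M<N$. Nature fixes $\omega_1,\dots,\omega_T$ before play, where $T\ge2$. Round $t$ has three steps:

1. The sender observes $\omega_t$ and sends a message.
2. The receiver observes the message and guesses a state.
3. Both observe the reward $r_t$, which is $1$ if the guess is $\omega_t$ and $0$ otherwise.

A round with $r_t=0$ is a *failure*. The agents observe nothing else and have only private randomness. Upper bounds for fixed sequences extend to randomly drawn states by conditioning. In a *stochastic environment* the states are i.i.d.

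**Definition 2.1 (Communication regret [AEC]).** Let $n(i)$ be the number of occurrences of state $i$. The best fixed encoder and decoder earn $\mathrm{OPT}$, the sum of the $M$ largest values $n(i)$. The regret is $R_T=\mathrm{OPT}-\sum_t r_t$.

**Definition 2.2 (Shared labels).** With *initial setup*, the agents use the same labels for messages and states. In *plain mode*, messages pass through a fixed unknown permutation. In *label-free mode*, in addition, the sender observes $\pi(\omega_t)$ for a fixed unknown permutation $\pi$ of $\Omega$.

The first two names come from [AEC]. A permutation of the messages can be undone by a *handshake*, in which the sender sends $0,\dots,M-1$ in the first $M$ rounds. No such shortcut exists for states, which is why we treat label-free mode separately.

Opening rounds such as the handshake add at most one each to the regret. We discard them and renumber the rest. The upper-bound proofs use only that at most $T$ rounds remain. *Efficient* means $\mathrm{poly}(M,N,T)$ arithmetic operations.

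## 3 Related Work

The closest work is [AEC], from which we take the model and the plan of letting the sender simulate a stable centralized learner. Ananthakrishnan et al. [2026] extend that plan to assistance games with general utilities. They obtain rates $\tilde O(T^{3/4})$ and, with a shared code, $\tilde O(\sqrt T)$, both against a $(1-1/e)$ fraction of the optimum. We study exact regret in the reconstruction game.

The centralized game is online caching, whose regret is $\Theta(\sqrt{MT})$ for $N\ge 2M$ and $T\ge M$ [Paschos et al., 2020; Bhattacharjee et al., 2020]. Our $\sqrt{MT}$ lower bound is their pairing argument, included for completeness. Our centralized learner is Follow the Perturbed Leader [Kalai and Vempala, 2005], also used by [AEC] and, for caching with switching costs, by Mukhopadhyay and Sinha [2021]. Parts (a) and (c) of Lemma 4.2 are its standard analysis.

Zero-delay coding of individual sequences [Linder and Lugosi, 2001] is a related problem in which the decoder observes no rewards. Weissman and Merhav [2002] have the encoder describe each new code to the decoder, and György and Neu [2014] combine this with a learner that rarely switches. Communication through collisions is used in multiplayer bandits [Boursier and Perchet, 2019].

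For a single bandit learner with one-hot rewards, Bubeck et al. [2018] obtain regret $O(\sqrt{T\log N}+N\log T)$; see also Erez et al. [2024]. This is the closest precedent for the additive exploration cost in Theorem 5.6.

We also borrow the integer code of Elias [1975], coding by position in a self-organizing list [Bentley et al., 1986], and limited independence from random polynomials [Wegman and Carter, 1981]. The receiver in Section 4 is a variant of win-stay, lose-shift with inertia [Cochran and Barrett, 2021].

## 4 Warmup: a stable table and a simple receiver

In all our protocols the sender privately maintains the decoder that it would like the receiver to use. We call a message a *slot* when we view it as a position in a decoding table.

**Definition 4.1 (Ideal table).** Fix an integer $K\ge1$. The sender draws independent $Z_1,\dots,Z_N\in[0,K]$ with $\Pr(Z_i>z)=(1-z/K)^2$. Let $c_t(i)$ count the occurrences of $i$ before round $t$. The *score* of $i$ is $c_t(i)+Z_i$. Almost surely scores never tie.

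The set $S_t$ consists of the $M$ states of highest score, and each of them holds one slot. If $\omega_t\in S_{t+1}\setminus S_t$, round $t$ is an *entry*, and $\omega_t$ takes the slot of the state it displaces. The table changes in no other way.

A *tenure* is a maximal period during which one state holds one slot. If there are $J$ entries, there are $F=M+J$ tenures. Round $t$ is *covered* if $\omega_t\in S_t$, and *lost* if it is covered but fails. The ideal table depends only on $Z=(Z_i)_i$ and the state sequence.

**Lemma 4.2.** *The ideal table has the following properties.*

*(a) For any play of the agents, $R_T\le MK+J+\#\{\text{lost rounds}\}$.*

*(b) Fix a slot, and number the rounds whose state holds that slot by $u=0,1,\dots$. If round $t$ has number $u$, then $c_t(\omega_t)\ge u-K$.*

*(c) $\mathbb E J\le 2T/K$. The same bound holds for the number $J'$ of rounds that change the set of the $M-1$ highest-scoring states.*

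*(d) If $T\le MK^2$ and $c\ge K$, the states with $n(i)\le c$ have at most $5M\sqrt c$ tenures in total, in expectation.*

Part (d) is the reason for the quadratic tail of $Z_i$. It says that rare states cause few revisions, however many rare states there are.

The ideal table already gives a $\sqrt T$ rate with no handshake and no code. Let the receiver keep a table $\rho$ and at most one *marked* message. It answers $m$ with $\rho(m)$. After a failure on an unmarked message, it moves the mark to that message. After a failure on the marked message $m$, it *advances* $\rho(m)$ to the next state in its own cyclic order and erases the mark.

**Proposition 4.3.** *In label-free mode, there is an efficient sender that achieves $\mathbb E R_T\le7\sqrt{MNT}$ with this receiver.*

Since $\min\{T,\sqrt{MNT}\}\le(MN)^{1/3}T^{2/3}$, this improves the rates in both Theorem 5.2 and Proposition 5.4 of [AEC]. It still pays order $N$ per tenure, which the next section avoids. Full proofs of all results are in Appendix A.

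## 5 Main Results

From now on $K=\lceil\sqrt{T/M}\rceil$. Thus
$$T\le MK^2,\qquad MK\le\sqrt{MT}+M,\qquad \mathbb EJ,\ \mathbb EJ'\le2MK,\qquad \mathbb EF\le3MK.$$

### 5.1 Separating names from revisions

Both agents keep a *vocabulary*, an ordered list of *named* states to which states are only ever appended. The two protocols below name states in different ways, but they revise the receiver's table in the same way.

The sender keeps a first-in, first-out queue of instructions. At the start of each round, it looks for current tenures whose state is named and for which it has not yet created an instruction. For each one, with slot $m$ and state $i$, it appends the *table instruction* "set $\rho(m)=i$". An instruction leaves the queue once the receiver has read all of it and executed it. Consequently:

$$\text{When the queue is empty, }\rho(m)=i\text{ for every named state }i\text{ holding a slot }m.\tag{1}$$

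To encode $i$, sort the vocabulary by decreasing number of earlier table instructions, breaking ties by order of naming. The position $a$ of $i$ is its *address*. If $a$ has $d$ digits in base $M$, the instruction consists of the symbol $1$, the symbol $m$, then $d-1$ ones, a zero, and the $d$ digits. This code is prefix-free, and the length is at most $4+2\log_Ma$.

The receiver can decode the address even after a delay. By then it has read exactly the earlier instructions, and any states named in the meantime sort last.

**Lemma 5.1 (Revisions are short).** *If the vocabulary never exceeds $MK^2$ states, the expected total length of all table instructions is $O(MK)$.*

**Lemma 5.2 (Late names are paid for per slot).** *Let $g\ge0$ be nonincreasing. Suppose that, conditionally on $Z$, for every covered round $t$ the probability that $\omega_t$ is unnamed at the start of the round is at most $g(c_t(\omega_t))$. Then the expected number of covered rounds with an unnamed state is at most*
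$$MK+M\sum_{c=0}^{T-1}g(c).$$

The naming delay in Lemma 5.2 is multiplied only by $M$, although far more than $M$ states may pass through the table.

### 5.2 Optimal regret with common state labels

Let $L=\lceil\log_MN\rceil$, so that $L$ symbols spell a state.

**Definition 5.3 (Speaking on failures).** After the handshake, the vocabulary is $\{1\}$ and $\rho(m)=1$ for all $m$. The receiver always answers $m$ with $\rho(m)$, and the sender keeps a copy of $\rho$.

If $\omega_t$ is in the image of $\rho$, the sender sends a message that decodes to it. Otherwise the round must fail, and the sender uses its message as follows. Both agents number the failures and group them into consecutive blocks of $2L$.

- **Odd failures carry names.** At the end of each block, the sender draws one of its $2L$ failures uniformly at random. It spells the state of that failure on the $L$ odd failures of the next block. At the end of that next block, the state is appended to the vocabulary if it is new. The odd failures of the first block are ignored.
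- **Even failures carry instructions.** The sender sends the next symbol in the queue, or $0$ if the queue is empty.

**Theorem 5.4.** *In plain mode, and hence with initial setup, this protocol is efficient and satisfies, for every state sequence,*
$$\mathbb E R_T=O\big(\sqrt{MT}+M\log_MN\big).$$

*Proof sketch.* Every occurrence of an unnamed state is a failure, and so it may be drawn. The probability of remaining unnamed after $c$ occurrences is at most $e^{2-c/(2L)}$. By Lemma 5.2, late names cost $O(MK+ML)$. Every other lost round is a failure with a nonempty queue. Every second such failure transmits a symbol, so Lemma 5.1 bounds their number. □

After the handshake, this sender always plays a best response to the receiver's current decoder. All synchronization is carried by its choice among best responses.

### 5.3 The same leading term without common labels

In label-free mode a state cannot be spelled. We now name a state when it is *first guessed correctly*. The receiver will be deterministic, so the sender can compute each guess in the receiver's labels. A reward then lets the sender match that label with its own.

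Trial guesses displace useful ones. We therefore confine them to the least valuable slot and make them rarer as that slot gains value. Let $\lambda_t$ be the lowest score in $S_t$, and let $\bar m^*_t$ be the slot with that score. Put
$$\ell=\lceil\ln T\rceil,\qquad A=4N\ell,\qquad k=8(\ell+1),\qquad j^*_t=\min\{j\in\mathbb Z_{\ge0}:\lambda_t\le K+2^jA\}.$$
Let $N'$ and $T'$ be the smallest powers of two that are at least $N$ and $T$. The sequence $j_t^*$ starts at zero and is nondecreasing. Since $\lambda_t\le T+K$, we have $2^{j^*_t}\le T'$.

**Definition 5.5 (Probing the weakest slot).**

**Opening.** After the handshake, the sender draws a uniform polynomial of degree less than $k$ over the field with $N'T'$ elements, independently of $Z$. It transmits the polynomial in $k\log_2(N'T')$ rounds. The values at $T$ fixed distinct points are $k$-wise independent and uniform. The agents read the $t$-th value as an element of $\{1,\dots,N'\}\times\{1,\dots,T'\}$. They reduce the first coordinate modulo $N$ to get a pair $(\gamma_t,U_t)$, where $\gamma_t$ is a state in the receiver's labels. The vocabulary starts empty.

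**Receiver.** It keeps a table $\rho\equiv1$, a *probe slot* $\bar m=0$ and a *level* $j=0$, all of which instructions can change.

- In an *ordinary* round it answers $m$ with $\gamma_t$ if $m=\bar m$ and $U_t\le 2^{-j}T'$. Otherwise it answers with $\rho(m)$.
- An ordinary round that fails on a message other than $\bar m$ is an *alarm*. It is followed by *listening* rounds, in which the receiver guesses $\gamma_t$ and reads the messages as one instruction. It executes that instruction and resumes ordinary rounds.

**Sender.** At the start of round $t$ it queues the table instructions of Section 5.1, and two further kinds. If $\bar m_t^*\neq\bar m^*_{t-1}$, where $\bar m^*_0=0$, it queues "set $\bar m=\bar m_t^*$", encoded as $0,0,\bar m^*_t$. For each unit increase of $j_t^*$, it queues "increase $j$ by one", encoded as $0,1$.

In listening rounds it transmits the first instruction in the queue. In ordinary rounds it follows the first applicable rule:

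1. If $\omega_t$ is unnamed, send $\bar m$.
2. If some message would be rewarded, send it.
3. If the queue is nonempty, raise an alarm by sending a message other than $\bar m$.
4. Send $\bar m$.

Rule 2 can be evaluated because it is reached only for named states. Alarms occur exactly under rule 3.

**Theorem 5.6.** *In label-free mode this protocol is efficient and satisfies, for every state sequence and every pair of permutations,*
$$\mathbb E R_T=O\big(\sqrt{MT}+MN+N\log^2N\big).$$

*Proof sketch.* At level $j\geq 1$, the lowest score rises through an interval of length $2^{j-1}A$, and a $2^{-j}$ fraction of its slot's uses is spent on probing. Each level therefore costs $O(A)$. A state in the ideal table at that level has already occurred more than $2^{j-1}A$ times, so it has had order $N\log T$ trials and is very likely named. Lemmas 5.1 and 5.2 cover the remaining losses. □

### 5.4 Lower bounds for stochastic environments

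**Theorem 5.7.** *There is an absolute constant $\kappa>0$ such that the following holds for $N\ge2M$ and any pair of algorithms.*

*(a) With initial setup, and hence in plain mode, some stochastic environment gives*
$$\mathbb ER_T\ge \kappa\min\{T,\sqrt{MT}+M\log_MN\}.$$

*(b) In label-free mode, some permutation $\pi$ and stochastic environment give*
$$\mathbb ER_T\ge \kappa\min\{T,\sqrt{MT}+MN\}.$$

Combining the three theorems with $R_T\le T$ gives the minimax rates.

**Corollary 5.8.** *Let $N\ge2M$. In both adversarial and stochastic environments, the minimax regret with initial setup or in plain mode is $\Theta(\min\{T,\sqrt{MT}+M\log_MN\})$. In label-free mode it is $\Theta(\min\{T,\sqrt{MT}+MN\})$ whenever $M\ge\log^2N$ or $T\ge N^2\log^4N/M$.*

## 6 Discussion and Concluding Remarks

Communication regret separates into the cost of learning which states matter and the cost of naming $M$ of them. Only the first grows with time. A name costs about $\log_MN$ rounds when it can be spelled, and about $N$ rounds when it must be guessed.

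We do not know whether the term $N\log^2N$ in Theorem 5.6 can be removed. It matters only for small $M$ and intermediate horizons. Our lower bounds do not cover $M<N<2M$, and our guarantees are in expectation. Finally, the agents are designed as a pair: we do not claim these rates for an arbitrary receiver with low tracking regret. It would be interesting to know whether a receiver as simple as the one in Proposition 4.3 can reach the leading term $\sqrt{MT}$.

## References

[AEC] N. Ananthakrishnan, M. Bedaywi, M. I. Jordan, S. Russell, and N. Haghtalab. Algorithms for emergent communication. Manuscript.

N. Ananthakrishnan, M. Bedaywi, M. I. Jordan, S. Russell, and N. Haghtalab. Provably optimal learning algorithms for assistance games. arXiv:2607.08012, 2026.

J. Bentley, D. Sleator, R. Tarjan, and V. Wei. A locally adaptive data compression scheme. *Communications of the ACM*, 1986.

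R. Bhattacharjee, S. Banerjee, and A. Sinha. Fundamental limits of online network-caching. arXiv:2003.14085, 2020.

E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.

S. Bubeck, M. B. Cohen, and Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.

C. Cochran and J. Barrett. How signaling conventions are established. *Synthese*, 2021.

P. Elias. Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory*, 1975.

L. Erez, A. Cohen, T. Koren, Y. Mansour, and S. Moran. The real price of bandit information in multiclass classification. arXiv:2405.10027, 2024.

A. György and G. Neu. Near-optimal rates for limited-delay universal lossy source coding. *IEEE Transactions on Information Theory*, 2014.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

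T. Linder and G. Lugosi. A zero-delay sequential scheme for lossy coding of individual sequences. *IEEE Transactions on Information Theory*, 2001.

S. Mukhopadhyay and A. Sinha. Online caching with optimal switching regret. arXiv:2101.07043, 2021.

G. Paschos, A. Destounis, and G. Iosifidis. Online convex optimization for caching networks. arXiv:2001.06351, 2020.

M. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences*, 1981.

T. Weissman and N. Merhav. On limited-delay lossy coding and filtering of individual sequences. *IEEE Transactions on Information Theory*, 2002.

## A Full proofs of results

### A.1 Proof of Lemma 4.2

Call the score of a slot's holder the *height* of the slot. Heights are nonnegative and never decrease. A covered round raises the height of its state's slot by exactly one. An entry raises one height by at most one. Other rounds change no height.

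(a) The heights initially sum to at most $MK$. At the end they sum to at least $\mathrm{OPT}$, because scores dominate counts. So at least $\mathrm{OPT}-MK-J$ rounds are covered, and each of them is either rewarded or lost.

(b) At the start of the round numbered $u$, the slot has height at least $u$. That height is at most $c_t(\omega_t)+K$.

(c) Let $Q(z)=\Pr(Z_1>z)$ for $z\in\mathbb R$. Then $\sqrt Q$ is $1/K$-Lipschitz and $Q$ is $2/K$-Lipschitz. Fix $t$, put $i=\omega_t$, and condition on all perturbations except $Z_i$. Let $y$ be the $M$-th highest score among the other states, minus $c_t(i)$. The round is covered with probability $Q(y)$. It is an entry with probability $Q(y-1)-Q(y)\le2/K$. Summing over $t$ bounds $\mathbb EJ$. The same argument with $M-1$ in place of $M$ bounds $\mathbb EJ'$.

(d) The Lipschitz bound on $\sqrt Q$ also gives
$$Q(y-1)-Q(y)\le \frac{2\sqrt{Q(y)}}K+\frac1{K^2}.$$
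Let $p_t$ be the unconditional probability that round $t$ is covered. By Jensen's inequality, the round is an entry with probability at most $2\sqrt{p_t}/K+1/K^2$.

Consider the rounds with $n(\omega_t)\le c$. They have $c_t(\omega_t)\le c-1$, so by (b) at most $M(c+K)\le2Mc$ of them are covered. Hence $\sum p_t\le 2Mc$ over these rounds. By Cauchy–Schwarz, the expected number of entries among them is at most
$$\frac2K\sqrt{2McT}+\frac T{K^2}\le2M\sqrt{2c}+M.$$
Adding at most $M$ initial tenures, and using $c\ge1$, gives at most $5M\sqrt c$. □

### A.2 Proof of Proposition 4.3

Initially no message is marked. The sender can track the mark and the advances from its own messages and the rewards.

It gives each slot $m$ a status. The status is reset to *unknown* when a tenure of $m$ begins or $\rho(m)$ advances. Otherwise, when $m$ is sent on its own holder, the status becomes *right* or *wrong* according to the reward. These two statuses correctly record whether $\rho(m)$ is the holder. The sender follows the first applicable rule:

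1. If $\omega_t$ holds a right slot, send that slot.
2. If the marked slot is wrong, send it.
3. If $\omega_t$ holds a slot, send that slot.
4. Send an unmarked message.

Rule 1 always succeeds, and rule 4 never causes an advance. Under rules 2 and 3, a slot advances only when $\rho(m)$ differs from its holder. So there are at most $N-1$ advances per tenure, and the total number of advances is $V\le(N-1)(M+J)$.

A lost round that is not an advance uses rule 3 and leaves its slot marked and wrong. The next failure is then an advance, unless that tenure or the game ends first. Such a lost round is therefore the most recent failure before an advance, before the end of a tenure caused by an entry, or before the end of the game. There are at most $V+J+1$ such rounds, and so at most $2V+J+1$ lost rounds in all.

By Lemma 4.2(a), $R_T\le MK+2N(M+J)$. Taking $K=\lceil2\sqrt{NT/M}\rceil$ and using Lemma 4.2(c) gives
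$$\mathbb ER_T\le4\sqrt{MNT}+3MN.$$
This proves the claim when $T\ge MN$. Otherwise $R_T\le T\le\sqrt{MNT}$. □

### A.3 Proofs of Lemmas 5.1 and 5.2

*Proof of Lemma 5.1.* There is at most one table instruction per tenure. Let $Y_B$ count the instructions whose address exceeds $MB$. Then $Y_B=0$ for $B\ge K^2$.

Fix $1\le B<K^2$ and put $c=K^2B^{-1/3}\ge K$. By Lemma 4.2(d), the states with $n(i)\le c$ contribute at most $5MKB^{-1/6}$ to $\mathbb EY_B$.

There are at most $T/c\le MB^{1/3}$ other states. Suppose an instruction has address $a$, and its state has $f$ earlier instructions. Each of the first $a$ states in the sorted vocabulary has at least $f$ earlier instructions, so $af\le F$. Thus $a>MB$ forces $f<F/(MB)$. Each state therefore contributes at most $1+F/(MB)$ to $Y_B$. Using $\mathbb EF\le 3MK$ and $B^{1/2}<K$,
$$\mathbb EY_B\le5MKB^{-1/6}+MB^{1/3}+3MKB^{-2/3}\le9MKB^{-1/6}.$$

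Since $M\ge2$, every address satisfies $\log_Ma\le1+\#\{h\in\mathbb Z_{\ge0}:a>M2^h\}$. The expected total length is therefore at most
$$6\,\mathbb EF+2\sum_{h\ge0}\mathbb EY_{2^h}=O(MK).\qquad\square$$

*Proof of Lemma 5.2.* Condition on $Z$, which fixes the covered rounds and their slots. Number the rounds of one slot as in Lemma 4.2(b). The rounds with $u<K$ contribute at most $K$. A round with $K\le u<T$ contributes at most $g(u-K)$. Sum over $u$ and over the $M$ slots. □

### A.4 Proof of Theorem 5.4

The vocabulary has at most $1+T/2\le\max\{2,T\}\le MK^2$ states, so Lemma 5.1 applies. We bound two kinds of lost rounds.

**Unnamed states.** Condition on $Z$ and fix a state $i$. Let $x_b$ be the fraction of the failures in block $b$ that have state $i$. If block $b$ is never completed, set $x_b=0$ and make no draw for it. Define $W_0=1$ and
$$W_b=\mathbb 1\{i\text{ is not drawn from blocks }1,\dots,b\}\cdot e^{x_1+\dots+x_b}.$$
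The first $b-1$ draws determine $x_b$. Given those draws, the $b$-th draw selects $i$ with probability $x_b$. Since $(1-x)e^x\le1$, the sequence $(W_b)$ is a nonnegative supermartingale.

Suppose $i$ is unnamed at the start of round $t$. The receiver's table contains only named states, so all $c=c_t(i)$ earlier occurrences of $i$ were failures. At most $4L$ of them lie in the current block or the last completed block. The state $i$ was not drawn from any block before those, since it would otherwise be named by now. Hence $\sup_bW_b\ge e^{c/(2L)-2}$.

By the maximal inequality for nonnegative supermartingales, this has probability at most $g(c)=e^{2-c/(2L)}$. We have $\sum_{c\ge0}g(c)\le e^2(2L+1)$. By Lemma 5.2, the expected number of covered rounds with an unnamed state is $O(MK+ML)$.

**Named states.** By (1), a lost round with a named state is a failure at which the queue is nonempty. Let $\Lambda$ be the total length of the instructions. Each even failure with a nonempty queue transmits a symbol, so there are at most $\Lambda$ of them. An odd failure with a nonempty queue is followed by such an even failure, unless it is the last failure. This gives at most $2\Lambda+1$ rounds, and $\mathbb E\Lambda=O(MK)$.

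Adding the handshake and applying Lemma 4.2(a) gives $\mathbb ER_T=O(MK+ML)$. Since $\log_MN>1$, this is $O(\sqrt{MT}+M\log_MN)$. □

### A.5 Proof of Theorem 5.6

The opening takes $M+O(\log T\log(NT))=O(M+N\log^2T)$ rounds. At most one state is named per round, so Lemma 5.1 applies. Every lost round belongs to at least one of the following three classes.

**Alarms and listening rounds.** Their number is at most the total length of all instructions plus the number of instructions.

If the $M-1$ highest-scoring states do not change in a round, they keep their slots, and so the remaining slot $\bar m^*_t$ does not change. Hence there are at most $1+J'$ probe-slot instructions. There are at most $\log_2T'$ level instructions. With Lemma 5.1, this class has expected size $O(MK+\log T)$.

**Covered rounds with an unnamed state.** Condition on $Z$. Fix a covered round $t$, and write $i=\omega_t$, $c=c_t(i)$ and $j^*=j^*_t$. For each of the $c$ rounds $s<t$ with $\omega_s=i$, define the event
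$$H_s=\{\gamma_s=i\ \text{ and }\ U_s\le2^{-j^*}T'\}.$$

If $H_s$ occurs, then $i$ is named by the end of round $s$. To see this, suppose it was unnamed at the start of that round. In a listening round the guess is $\gamma_s$. In an ordinary round the sender sends $\bar m$, and the receiver's level is at most $j^*_s\le j^*$, so the guess is again $\gamma_s$.

The events $H_s$ are $k$-wise independent and have a common probability $p\ge2^{-j^*}/(2N)$. If $j^*\ge1$, then $K+2^{j^*-1}A<\lambda_t\le c+K$, which gives $cp\ge A/(4N)=\ell$. If $j^*=0$, then $cp\ge c/(2N)$. Keep $n=\min\{c,\lceil\ell/p\rceil\}$ of the events, so that
$$\min\{c/(2N),\ell\}\le np\le\ell+1.$$

Apply the Bonferroni inequality of even order $k$ to these events. Then apply the one of order $k-1$ to $n$ fully independent events of probability $p$. This gives
$$\Pr(\text{no }H_s\text{ occurs})\le\sum_{h=0}^k(-1)^h\binom nhp^h\le(1-p)^n+\binom nkp^k\le e^{-np}+\Big(\frac{enp}k\Big)^k.$$
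Since $enp/k\le e/8<1/e$ and $k\ge\ell\ge\ln T$, the right side is at most $g(c)=e^{-c/(2N)}+2/T$. We have $\sum_{c<T}g(c)\le2N+3$. By Lemma 5.2, this class has expected size $O(MK+MN)$.

**Lost ordinary rounds with a named state and no alarm.** Such a round uses rule 4, so the queue is empty. Thus $\bar m=\bar m^*_t$ and $j=j_t^*$, and by (1) the slot $m$ held by $\omega_t$ has $\rho(m)=\omega_t$. Rule 2 did not apply, so we must have $m=\bar m_t^*$ and $U_t\le2^{-j^*_t}T'$.

Let $D$ be the set of rounds in which $\omega_t$ holds slot $\bar m^*_t$. Both $D$ and $(j^*_t)$ are determined by $Z$, and $U_t$ is uniform and independent of $Z$. Given $Z$, this class therefore has expected size at most $\sum_{t\in D}2^{-j_t^*}$.

At most $J'$ rounds of $D$ change the set of the $M-1$ highest-scoring states. Every other round of $D$ has $\lambda_{t+1}=\lambda_t+1$. Since $\lambda_t$ is nondecreasing, its values on these other rounds are at least one apart. At level zero they lie in $[0,K+A]$. At level $j\ge1$ they lie in $(K+2^{j-1}A,\,K+2^jA]$. Therefore
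$$\sum_{t\in D}2^{-j^*_t}\le J'+(K+A+1)+\frac A2\log_2T',$$
whose expectation is $O(MK+N\log^2T)$.

**Conclusion.** Lemma 4.2(a) now gives $\mathbb ER_T=O(\sqrt{MT}+MN+N\log^2T)$. If $T\le N^4$, the last term is $O(N\log^2N)$. Otherwise it is at most $T^{1/4}\log^2T=O(\sqrt T)$. □

### A.6 Proof of Theorem 5.7

We bound each term separately, which suffices because $\min\{T,x+y\}\le\min\{T,x\}+\min\{T,y\}$. When we draw the environment at random, averaging gives a fixed environment with at least the same expected regret.

The receiver's randomness and history determine the decoder it uses in round $t$. The round can succeed only if $\omega_t$ lies in the image of that decoder, which has at most $M$ states.

**The term $\sqrt{MT}$.** Draw states uniformly from a fixed set of size $2M$. The expected total reward is at most $T/2$. Split the set into $M$ pairs, and let $\Delta_h$ be the difference between the two counts in pair $h$. Choosing the more frequent state of each pair gives $\mathrm{OPT}\ge T/2+\frac12\sum_h|\Delta_h|$.

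With $v=T/M$, we have $\mathbb E\Delta_h^2=v$ and $\mathbb E\Delta_h^4\le v+3v^2$. By Hölder's inequality,
$$\mathbb E|\Delta_h|\ge\frac{(\mathbb E\Delta_h^2)^{3/2}}{(\mathbb E\Delta_h^4)^{1/2}}\ge\frac v{\sqrt{1+3v}}\ge\frac12\min\{v,\sqrt v\}.$$
Thus, in every setting,
$$\mathbb ER_T\ge\tfrac14\min\{T,\sqrt{MT}\}\ge\tfrac14\min\{T,M\}.\tag{2}$$

**The term $M\log_MN$.** If $N<M^6$, then (2) suffices. Assume $N\ge M^6$. Draw $X_1,\dots,X_M$ independently and uniformly from $\Omega$. Set $\omega_t=X_{I_t}$, where the $I_t$ are i.i.d. uniform on $\{1,\dots,M\}$. Then $\mathrm{OPT}=T$, so the regret is the number of failures.

Fix the receiver's randomness and put $x=\frac M{16}\log_MN$. Consider a round with $t-1\le x$. The receiver has at most $(2M)^{t-1}\le M^{2x}=N^{M/8}$ possible histories, and hence at most that many possible images.

A fixed set of at most $M$ states contains $X_h$ for at least $M/2$ indices $h$ with probability at most
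$$2^M(M/N)^{M/2}=(4M/N)^{M/2}\le N^{-M/4},$$
where we used $4M\le M^3\le\sqrt N$. By a union bound, with probability at least $1-N^{-M/8}\ge1/2$, none of the possible images has this property. The index $I_t$ is independent of $X$ and of the decoder, so the round fails with probability at least $1/4$. Hence $\mathbb ER_T\ge\frac14\min\{T,x\}$, which completes (a).

**The term $MN$.** If $\min\{T,MN\}<176M$, then (2) suffices. Otherwise $n=\min\{T,\lfloor MN/22\rfloor\}$ is at least $8M$.

Draw $\pi$ uniformly, put $X_h=\pi^{-1}(h)$, and let $\omega_t=X_{I_t}$ with $(I_t)$ as above. The sender observes only $I_t$, and again $\mathrm{OPT}=T$. Call the first rewarded round with a given index the *discovery* of that index. Let $d=\lceil M/2\rceil\le N/2$.

Fix $(I_t)$ and the randomness of both agents. The times of the first $d$ discoveries then determine the whole play up to the last of them, by induction on the round:

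- On an undiscovered index, the reward is one exactly at the specified times. At such a time, the guess gives the value of $X_{I_t}$.
- On a discovered index, the reward is determined by the guess and the known value of $X_{I_t}$.

Each feasible choice of times therefore prescribes the values of $d$ specified coordinates of $X$. This event has probability at most $1/(N(N-1)\cdots(N-d+1))\le(2/N)^d$. So the probability of $d$ discoveries within $n$ rounds is at most
$$\binom nd\Big(\frac2N\Big)^d\le\Big(\frac{4en}{MN}\Big)^d\le\Big(\frac{4e}{22}\Big)^d\le\frac12.$$

Now remove the conditioning. Call round $t\le n$ *exposed* if fewer than $d$ discoveries precede it and $I_t$ is undiscovered. Since $d-1<M/2$ and $I_t$ is independent of the past, each round $t\le n$ is exposed with probability at least $1/4$. An exposed round either fails or is one of the first $d$ discoveries. Therefore
$$\mathbb ER_T\ge \frac n4-M\ge \frac n8=\Omega(\min\{T,MN\}),$$
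which together with (2) proves (b). □
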